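# The Capacity of an Environment in Invariant Causal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotically optimal error probability of invariant causal prediction (ICP). The optimum is taken over all estimators with the ICP coverage guarantee and all Gaussian environments that differ from one another in at most $r$ directions. With $m$ predictors, a uniformly random causal support, random coefficient signs, $n$ samples and level $\alpha$, it equals $(1-\alpha)\Phi\big((m-r\log_2 n)/\sqrt m\big)$ up to $O(r\log m/\sqrt m)$. Each mean-shift environment can therefore certify about $\frac12\log_2 n$ causes, however strong the shift and whatever the predictor covariance. Two such environments identify the support, yet they need $2^{(1+o(1))m}$ samples to do so. The converse reduces every Gaussian design to a multiple access channel of blocklength $r$. We also treat designs that are tailored to the support, for which the optimal sample size is stretched exponential.

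## I. Introduction

Invariant causal prediction [1] seeks the causes of a response $Y$ among predictors $X_1,\dots,X_m$ observed in several environments $e\in\mathcal E$. A set $S\subseteq[m]$ is *invariant* if, for some $c$ and $\beta$,

$$\text{for all } e\in\mathcal E:\qquad Y^e=c+\beta^\top X^e_S+N^e,\tag{1}$$

where $N^e$ is independent of $X_S^e$ and its law does not depend on $e$. The distinguishing feature of ICP is the guarantee

$$\mathsf P\{\hat S\subseteq S\}\ge 1-\alpha\tag{2}$$

for every family of laws and every set $S$ that is invariant for it. We call any estimator satisfying (2), randomized or not, *$\alpha$-valid*. ICP often reports few causes or none. We ask how much of this is unavoidable.

Goddard, Xiang and Soloveychik [2], [3] began the study of lower bounds on the error probability of ICP. Building on [4], they viewed the predictors as the shared codebook of a Gaussian multiple access channel (MAC), with the aim of describing the best possible environments. In the model of [3], the coefficients are known, the design is deterministic, and a single environment determines the support. The resulting bounds decay exponentially in the sample size and do not reflect the cost of (2).

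Other known limits concern identifiability from infinite data [1], [5] or computation [6]. Li and Goeman [7] respond to the low power of ICP by relaxing (2). Closest in spirit to our converse is [8], which shows that near-cancellations are common in linear Gaussian models. We know of no earlier result giving the sample size that (2) requires under the best environments.

We solve this problem with unknown coefficients and random predictors. A MAC again governs the answer, but a channel use is now an *environment*, and the sample size acts as the signal-to-noise ratio. With $r$ mean-shift environments besides the observational one, $k$ causes can be certified essentially when

$$k<\frac r2\log_2 n .$$

## II. Problem Formulation

Throughout, $\log$ has base 2 and $\Phi$ is the standard normal distribution function. The response is

$$Y^e=\gamma^{*\top}X^e+N^e,\qquad N^e\sim\mathcal N(0,\sigma^2),\qquad \gamma_i^*=s_iw_i\mathbf 1\{i\in S^*\},$$

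with $N^e$ independent of $X^e$. The magnitudes $w_i>0$ are arbitrary and fixed. The signs $s_i$ are independent and uniform on $\{\pm1\}$. Independently of them, $S^*$ contains each index independently with probability $p\le\frac12$. The case $p=\frac12$ is the uniform support of [3]. We write $k=|S^*|$.

A *design* consists of a finite set $\mathcal E$, laws $X^e\sim\mathcal N(\mu^e,\Sigma^e)$ with $\Sigma^e\succ0$, and an allocation of at most $n$ independent samples to the environments. It does not depend on $(S^*,s)$. Its *rank* is the dimension of the space spanned by all vectors $\mu^e-\mu^{e'}$ and all columns of the matrices $\Sigma^e-\Sigma^{e'}$. We impose a power constraint in just one environment, labeled $0$:

$$\sum_{i=1}^m w_i^2\,\Sigma^0_{ii}\le mP\sigma^2.\tag{3}$$

The strength of the interventions is not limited. After rescaling, we take $w_i=\sigma=1$.

**Remark 1.** A *shift design*, in which only the means change, has rank at most $|\mathcal E|-1$. In a linear Gaussian structural equation model (SEM), replacing a total of $q$ equations by other nondegenerate linear Gaussian equations gives rank at most $2q$. To see this, let $\Sigma$ be the original covariance. Every change of mean or covariance lies in $\Sigma$ times the span of the coefficient vectors of the old and new residuals of those equations.

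Let $P_{\rm err}=\mathsf P\{\hat S\ne S^*\}$. Let $P^*_{\rm err}$ be its infimum over all designs of rank at most $r$ satisfying (3) and all $\alpha$-valid estimators.

**Theorem 1.** *Fix $\alpha\in(0,1)$ and $P>0$, and let $1\le r\le m$.*

*(a) Let $p=\frac12$. There is a constant $K=K(\alpha,P)$ such that, for $m\ge K$ and $n\ge m^K$,*

$$\left|P^*_{\rm err}-(1-\alpha)\,\Phi\!\left(\frac{m-r\log n}{\sqrt m}\right)\right|\le\frac{Kr\log m}{\sqrt m}.$$

*(b) Let $p\le\frac12$, $m\to\infty$ and $r\log m=o(pm)$. For fixed $\varepsilon\in(0,1-\alpha)$, the least $n$ with $P^*_{\rm err}\le\varepsilon$ satisfies*

$$\log n=(2+o(1))\,\frac{pm}{r}.$$

*Both results are attained by shift designs with $r+1$ environments and independent predictors.*

### A. Differences between Assumptions

**Coverage (imposed vs. absent):** Without (2), least squares recovers $S^*$. A valid estimator must also rule out models in which some of the predictors are effects of $Y$. Our lower bounds use (2) only for Gaussian laws, while our estimator satisfies it for all laws.

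**Signs (random vs. fixed):** Some randomness in the signs is necessary. For independent predictors, the single shift $\mu^1-\mu^0=s$ allows recovery from polynomially many samples, by Lemma 4 below. The lower bounds need only the *design* to be independent of $\gamma^*$. The valid estimator may be chosen with knowledge of $\gamma^*$.

**Descendants (present vs. absent):** The lower bounds persist if we also observe further variables with any conditional laws given $(X^e,Y^e)$. One appends the same conditional laws to the alternative model in Proposition 1. These variables do not count toward the rank.

### B. ICP vs. Gaussian MAC

Consider independent predictors and $r$ shift environments, and let $c_i\in\mathbb R^r$ list the shifts of $X_i$. If a set $U\subseteq S^*$ is omitted from the regression, the residual means move by $\sum_{i\in U}s_ic_i$. This vector is half the difference between the MAC signal $\sum_{i\in S^*}s_ic_i$ and the signal with the signs in $U$ reversed. Thus a wrong set looks invariant exactly when two MAC signals nearly collide. Collisions can be forced by the pigeonhole argument familiar from distinct subset sums [9].

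For dependent predictors, the codewords change with the omitted set, so there is no single codebook to which this argument applies. We overcome this with Pajor's form of the Sauer–Shelah lemma [10], which transfers the question from a random support to a random omitted set. A transfer of a similar kind, between orientations and subgraphs, appears in [11].

## III. Lower Bounds on Error Probability

Fix a design of rank at most $r$. Let $\mathcal M$ be an $r$-dimensional space containing all its changes, and let the columns of $M\in\mathbb R^{m\times r}$ be a basis of $\mathcal M$. A common translation changes only intercepts, so assume $\mu^0=0$. We can write

$$X^e=Z+M\xi^e,\qquad Z\sim\mathcal N(0,\Sigma),\qquad 0\prec\Sigma\preceq\Sigma^0,\tag{4}$$

where $\xi^e$ is Gaussian and independent of $Z$.

Indeed, split $X^e$ into components $X'\in\mathcal M$ and $X''\in\mathcal M^\perp$. The law of $X''$ and the cross-covariance do not depend on $e$. Hence $X'=LX''+R^e$, with $L$ common to all environments and $R^e$ a nondegenerate Gaussian vector in $\mathcal M$ independent of $X''$. Split from every $R^e$ an independent, sufficiently small, centered isotropic Gaussian with a common law. Let $Z$ be its sum with $LX''+X''$. For a shift design we instead take $\Sigma=\Sigma^0$ and $\xi^e$ deterministic.

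For $T\subseteq[m]$ and $S=T^c$, define

$$V_T=M_T-\Sigma_{TS}\Sigma_{SS}^{-1}M_S,$$

where a subscript on $M$ selects rows.

**Bound I (design dependent bound):** The first bound is a two-point comparison with a model in which $T^c$ is exactly invariant.

**Proposition 1.** *Fix $\gamma^*\in\mathbb R^m$, $T\subseteq[m]$ and $S=T^c$. Suppose $d\in\mathbb R^S$ satisfies $M_S^\top d=V_T^\top\gamma^*_T$. Then every $\alpha$-valid estimator obeys*

$$\mathsf P\{\hat S\cap T\neq\emptyset\mid\gamma^*\}\le\alpha+\tfrac12\sqrt{n\,d^\top\Sigma_{SS}\,d}.$$

*Proof.* Keep the predictors and replace the response by $\tilde Y^e=Y^e+d^\top Z_S$. Put $Z_T^\perp=Z_T-\Sigma_{TS}\Sigma_{SS}^{-1}Z_S$. Then

$$X_T^e=\Sigma_{TS}\Sigma_{SS}^{-1}X_S^e+V_T\xi^e+Z_T^\perp .$$

The hypothesis gives $\gamma_T^{*\top}V_T\xi^e+d^\top Z_S=d^\top X_S^e$. Therefore

$$\tilde Y^e=\big(\gamma_S^*+\Sigma_{SS}^{-1}\Sigma_{ST}\gamma_T^*+d\big)^\top X_S^e+\big(\gamma_T^{*\top}Z_T^\perp+N^e\big).$$

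The last term is independent of $(Z_S,\xi^e)$ and has the same law in all environments. So $S$ is invariant in the new model, where (2) bounds the probability of $\{\hat S\cap T\ne\emptyset\}$ by $\alpha$.

The relative entropy between the laws of $(Z,\xi^e,Y^e)$ and $(Z,\xi^e,\tilde Y^e)$ is $\frac12d^\top\Sigma_{SS}d$ nats per sample. Data processing and Pinsker's inequality finish the proof. ∎

For a shift design, the alternative is itself a linear Gaussian SEM with shift interventions, in the causal order $X_S,Y,X_T$.

**Bound II (under power constraint):** The next bound is uniform over all designs. It involves neither a condition number nor the size of the interventions. For $\delta\in(0,1-\alpha)$, set

$$B=r\log\!\Big(2+\frac{m^{5/2}\sqrt{nP}}{\delta}\Big).$$

**Proposition 2.** *Consider any design of rank at most $r$ satisfying (3), and any $\alpha$-valid estimator. Then*

$$P_{\rm err}\ge(1-\alpha-\delta)\;\mathsf E\big(1-2^{B+r-k}\big)_+ .\tag{5}$$

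*Moreover,*

$$\mathsf E\,\#\big\{j\in S^*:\ \mathsf P\{j\in\hat S\mid\gamma^*\}>\alpha+\delta\big\}\le B+r.\tag{6}$$

With $\delta=1/m$, inequality (6) says that on average only $\frac r2\log n+O(r\log m)$ causes can be detected with power noticeably above the level. The proof uses two lemmas. The first attaches a codebook of bounded power to each omitted set.

**Lemma 1.** *There is a set $J\subseteq[m]$ of size $m-r$ with the following property. For every $T\subseteq J$ there are vectors $c_i(T)\in\mathbb R^r$, $i\in T$, depending only on the design, such that $\|c_i(T)\|\le(r+1)\sqrt{\Sigma_{ii}}$ and, for all $\gamma^*$ and all $\alpha$-valid estimators,*

$$\mathsf P\{\hat S\cap T\ne\emptyset\mid\gamma^*\}\le\alpha+\frac{\sqrt n}{2}\Big\|\sum_{i\in T}\gamma_i^*c_i(T)\Big\|.\tag{7}$$

*Proof.* Put $\tau_i=\sqrt{\Sigma_{ii}}$. Choose $r$ indices $\mathcal B$ that maximize the absolute determinant of the rows $M_j/\tau_j$, $j\in\mathcal B$. Let $J=\mathcal B^c$. By Cramer's rule,

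$$M_i/\tau_i=\sum_{j\in\mathcal B}t_{ij}M_j/\tau_j,\qquad|t_{ij}|\le1.\tag{8}$$

Fix $T\subseteq J$, and give $\mathbb R^S$ the inner product defined by $\Sigma_{SS}$, where $S=T^c\supseteq\mathcal B$. For $i\in T$, let $b_i\in\mathbb R^S$ have entries $\tau_it_{ij}/\tau_j$ on $\mathcal B$ and zero elsewhere. Put $a_i=b_i-\Sigma_{SS}^{-1}\Sigma_{Si}$. Then $a_i^\top M_S$ is row $i$ of $V_T$. The two terms of $a_i$ have norms at most $r\tau_i$ and $\tau_i$.

Let $c_i(T)$ be the orthogonal projection of $a_i$ onto the orthogonal complement of $\ker M_S^\top$. This space has dimension $r$, and we identify it isometrically with $\mathbb R^r$. The projection preserves $M_S^\top a_i$ and does not increase the norm. Proposition 1 with $d=\sum_{i\in T}\gamma_i^*c_i(T)$ gives (7). ∎

A family $\mathcal W$ of subsets of a finite set *shatters* $T$ if every $U\subseteq T$ equals $A\cap T$ for some $A\in\mathcal W$. Let $\operatorname{sh}\mathcal W$ be the family of shattered sets. Let $\nu_p$ be the law of a subset that contains each element independently with probability $p$. For $p=\frac12$ the next lemma is Pajor's [10], and the usual induction also covers smaller $p$.

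**Lemma 2.** *If $p\le\frac12$, then $\nu_p(\mathcal W)\le\nu_p(\operatorname{sh}\mathcal W)$.*

*Proof.* We induct on the ground set; the empty case is immediate. Fix an element $i$, and put

$$\mathcal W_0=\{A\in\mathcal W:i\notin A\},\qquad \mathcal W_1=\{A\setminus\{i\}:i\in A\in\mathcal W\}.$$

Let $\mathcal S_0$ and $\mathcal S_1$ be the families they shatter on the remaining elements. Then $\mathcal W$ shatters every $T\in\mathcal S_0\cup\mathcal S_1$. It also shatters $T\cup\{i\}$ for every $T\in\mathcal S_0\cap\mathcal S_1$. Hence

$$\begin{aligned}\nu_p(\operatorname{sh}\mathcal W)&\ge(1-p)\,\nu_p(\mathcal S_0\cup\mathcal S_1)+p\,\nu_p(\mathcal S_0\cap\mathcal S_1)\\&=(1-p)\,\nu_p(\mathcal S_0)+p\,\nu_p(\mathcal S_1)+(1-2p)\,\nu_p(\mathcal S_1\setminus\mathcal S_0).\end{aligned}$$

By induction this is at least $(1-p)\nu_p(\mathcal W_0)+p\nu_p(\mathcal W_1)=\nu_p(\mathcal W)$. ∎

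*Proof of Proposition 2.* Given the signs $s$ and a set $T\subseteq J$, call $U\subseteq T$ *silent in $T$* if

$$\Big\|\sum_{i\in U}s_ic_i(T)\Big\|\le\frac{2\delta}{\sqrt n}.$$

For $A\subseteq J$, call $j\in A$ *hidden in $A$* if there is a set $T\subseteq J$ containing $j$ such that $A\cap T$ is silent in $T$. By (7),

$$j\text{ hidden in }S^*\cap J\quad\Longrightarrow\quad\mathsf P\{j\in\hat S\mid\gamma^*\}\le\alpha+\delta.\tag{9}$$

*Step 1: the MAC for a fixed $T$.* Partition $\mathbb R^r$ into cubes of side $4\delta/\sqrt{rn}$. By Lemma 1, (3) and Cauchy–Schwarz, the signal $\sum_{i\in T}s_ic_i(T)$ has norm at most $2rm\sqrt P$. So the possible signals meet at most $2^B$ cubes. Group the sign vectors in $\{\pm1\}^T$ into *cells* according to the cube containing their signal.

If $s'$ lies in the cell of $s_T$, then the set on which they differ is silent in $T$. Call $j\in T$ *frozen* if all vectors in the cell of $s_T$ agree at $j$. It follows that an index lying in no silent subset of $T$ is frozen.

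A cell with $f$ frozen indices has probability at most $2^{-f}$, and the entropy of the random cell is at most $B$. Consequently,

$$\mathsf P_s\{\text{all }j\in T\text{ are frozen}\}\le\min\{1,2^{B-|T|}\},\qquad\mathsf E_s\#\{\text{frozen }j\in T\}\le B.\tag{10}$$

*Step 2: exact recovery.* Fix $s$, and let $\mathcal W$ be the family of sets $A\subseteq J$ with no hidden element. Suppose $\mathcal W$ shatters $T$. If a nonempty $U$ were silent in $T$, some $A\in\mathcal W$ would satisfy $A\cap T=U$. The elements of $U$ would then be hidden in $A$, a contradiction. Hence every index of $T$ is frozen.

Apply Lemma 2 and average over $s$. The random set $T\sim\nu_p$ is independent of $s$, so (10) gives

$$\mathsf P\{S^*\cap J\text{ has no hidden element}\}\le\mathsf E\min\{1,2^{B-|T|}\}\le\mathsf E\min\{1,2^{B+r-k}\}.$$

The last step holds because $|T|$ has the law of $|S^*\cap J|\ge k-r$. Together with (9), this proves (5).

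*Step 3: the number of detectable causes.* Fix $s$ and $j\in J$. Let $\mathcal W_j$ be the family of sets $A'\subseteq J\setminus\{j\}$ such that $j$ is not hidden in $A'\cup\{j\}$. Suppose $\mathcal W_j$ shatters $T'\subseteq J\setminus\{j\}$. As in Step 2, no silent subset of $T'\cup\{j\}$ contains $j$, so $j$ is frozen for that set. Lemma 2 yields

$$\mathsf P\{j\in S^*,\ j\text{ not hidden}\}=p\,\mathsf E_s\nu_p(\mathcal W_j)\le p\,\mathsf E_s\nu_p(\operatorname{sh}\mathcal W_j)\le\mathsf P\{j\in T,\ j\text{ frozen}\},$$

where again $T\sim\nu_p$ on $J$. By (10), the sum over $j\in J$ is at most $B$. Adding the $r$ indices outside $J$ and using (9) proves (6). ∎

**Bound III (for a fixed support):** Proposition 2 uses the fact that the design is chosen before the support. We next remove this assumption. We discard the non-causal predictors and consider the *fixed-support model*:

- $S^*=[m]$, and the coefficients $\gamma_i^*$ are independent $\mathcal N(0,1)$;
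- the design is a shift design of rank at most $r$;
- $\Sigma$ has unit diagonal and $\Sigma\succeq I/\kappa$.

**Proposition 3.** *Let $\delta\in(0,\frac12]$ and $\Lambda=\ln(1+4\kappa m^5n/\delta^2)$. In the fixed-support model, if*

$$m\ge1056\,\kappa r\Lambda^2\log(m/\delta),$$

*then every design and every $\alpha$-valid estimator have $P_{\rm err}\ge1-\alpha-2\delta$.*

The proof is in the Appendix. Proposition 5 shows that the exponent 2 on $\Lambda$ cannot be lowered.

## IV. Algorithm and Matching Designs

### A. Algorithm

The bounds are matched by the intersection rule of [1] with a simple test of equal intercepts. In this section, $n$ is the number of samples actually used.

> **Algorithm 1** (level $\alpha_0$)
>
> 1. Set $\lambda=(m+|\mathcal E|)/(\alpha_0(n-1))$.
> 2. For each $S\subseteq[m]$, regress $Y$ on $X_S$ using all samples. Let $\mathrm{RSS}_0$ be the residual sum of squares with a common intercept, and $\mathrm{RSS}_1$ that with one intercept per environment.
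> 3. Accept $S$ if $\mathrm{RSS}_0-\mathrm{RSS}_1\le\lambda\,\mathrm{RSS}_0$.
> 4. Return the intersection of the accepted sets.

**Lemma 3.** *Algorithm 1 accepts any given invariant set with probability at least $1-\alpha_0$. In particular, it is $\alpha_0$-valid.*

*Proof.* Let $S$ be invariant, and condition on the samples of $X_S$. Let $u\in\mathbb R^n$ be the vector of noise values minus their average. Let $\Pi$ project onto the span of the environment indicators and the columns of $X_S$. Then $\mathrm{RSS}_0\le\|u\|^2$ and $\mathrm{RSS}_1=\|u\|^2-\|\Pi u\|^2$. Rejection therefore implies $\|\Pi u\|^2>\lambda\|u\|^2$.

The vector $u/\|u\|$, taken to be zero when $u=0$, is exchangeable and has coordinate sum zero. Its second moment matrix is thus at most $I/(n-1)$. Since $\Pi$ has rank at most $m+|\mathcal E|$, Markov's inequality gives the claim. ∎

For a shift design, write $(X^e,Y^e)\sim\mathcal N(\theta^e,\Gamma)$. Let $\mathcal A_S\subset\mathbb R^{m+1}$ consist of the vectors with response entry 1 and predictor entries supported on $S$. Let $a_S$ minimize $a^\top\Gamma a$ over $\mathcal A_S$, and put

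$$\Delta_S=\max_{e,e'}\big|a_S^\top(\theta^e-\theta^{e'})\big|.$$

This is the largest change in the mean of the residual of $Y$ on $X_S$.

**Lemma 4.** *Consider a shift design with at most $m+1$ environments of equal size. Suppose $R\ge m\ge2$ bounds $\|\Gamma\|$, $\|\Gamma^{-1}\|$ and all $\|\theta^e\|$. There is an absolute constant $K_0$ such that, if $n\ge R^{K_0}$, the following both hold with probability at least $1-1/m$:*

1. *Algorithm 1 at level $1/m$ rejects every $S$ with $\Delta_S\ge R^{K_0}/\sqrt n$.*
2. *Least squares on all predictors, with separate intercepts, estimates every $\gamma_i^*$ to within $\frac14$.*

The proof is a routine perturbation argument and is given in the Appendix.

### B. Random support

**Proposition 4.** *There is a constant $K=K(\alpha,P)$ with the following property. For $m\ge K$, $1\le r\le m$ and $n\ge m^K$, some shift design with $r+1$ environments and independent predictors, together with some $\alpha$-valid estimator, achieves*

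$$P_{\rm err}\le(1-\alpha)\,\mathsf P\Big\{k>\frac r2\log n-Kr\log m\Big\}+\frac4m.$$

*Proof.* Rounding $n$ down to a multiple of $r+1$ only affects $K$. Take $\Sigma=PI$ and $\mu^0=0$. Draw all entries of $\mu^1,\dots,\mu^r$ independently and uniformly from $[-1,1]$. Lemma 4 applies with $R$ polynomial in $m$. So it rejects all sets with $\Delta_S\ge\eta$, where $\eta=m^{K_1}/\sqrt n$ for a constant $K_1$.

If $S\not\supseteq S^*$, then $U=S^*\setminus S$ is nonempty and

$$\Delta_S\ge\max_{1\le e\le r}\Big|\sum_{i\in U}s_i\mu_i^e\Big|.$$

Given $\gamma^*$, these $r$ sums are independent and have densities at most $\frac12$. A union bound over $U$ shows that all such $S$ have $\Delta_S\ge\eta$, except with probability $2^k\eta^r$. If $K\ge K_1+1$ and $k\le\frac r2\log n-Kr\log m$, this probability is at most $1/m$. For such $k$, Lemmas 3 and 4 show that Algorithm 1 at level $1/m$ returns $S^*$ with probability at least $1-3/m$.

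Now toss an independent coin. With probability $\alpha-1/m$, return the indices whose least squares coefficient exceeds $\frac12$ in absolute value. Otherwise run Algorithm 1 at level $1/m$. This estimator is $\alpha$-valid, and its first branch errs with probability at most $1/m$. The claimed bound follows on average over the shifts, and hence for some fixed choice of them. ∎

If only some of the predictors are shifted, the same argument finds all causes among them, provided there are at most $\frac r2\log n-Kr\log m$ such causes. The leading term of (6) is therefore also attained.

*Proof of Theorem 1.* Take $\delta=1/m$ in (5). Then $B+r\le\frac r2\log n+O(r\log m)$, and

$$\mathsf E(1-2^{B+r-k})_+\ge\mathsf P\{k>B+r+\log m\}-1/m.$$

Hence, for a suitable constant $K_2$ and every $n$,

$$P^*_{\rm err}\ge(1-\alpha)\,\mathsf P\Big\{k>\frac r2\log n+K_2r\log m\Big\}-\frac2m.$$

Combine this with Proposition 4, and recall that $k\sim\mathrm{Bin}(m,p)$. Part (a) follows from the Berry–Esseen theorem and the Lipschitz continuity of $\Phi$. Part (b) follows because $k/(pm)\to1$ in probability. ∎

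### C. Fixed support

When the covariance can be tailored to the support, even weak dependence reduces the sample size sharply. The reason is that many omitted sets can be made to share a single residual shift.

**Proposition 5.** *Fix $\kappa>1$. In the fixed-support model, some design with $r+1$ environments lets Algorithm 1 at level $1/m$ achieve $P_{\rm err}\le4/m$ with*

$$\log n=O_\kappa\Big(\sqrt{(m/r)\log m}+\log m\Big).$$

*Proof.* Split the predictors into $r$ blocks of size at most $b=\lceil m/r\rceil$. Split each block into at most $z=\lceil b/\ell\rceil$ chains of length at most $\ell=\lceil\sqrt{b\log m}\,\rceil$. Different chains are independent. Within a chain the covariance is tridiagonal, with diagonal 1 and off-diagonal $-\rho$, where $\rho=(1-1/\kappa)/2$. Thus $\Sigma\succeq I/\kappa$. Environment $e\ge1$ shifts the first predictor of each chain in block $e$ by 1.

Consider one shifted chain, with shift vector $\mu=(1,0,\dots,0)^\top$. Let $T\ne\emptyset$ be its omitted positions, $S$ its remaining positions, and $t=\min T$. Omitting $t$ disconnects the earlier positions from the later ones in $\Sigma_{SS}$. So the vector $\mu_T-\Sigma_{TS}\Sigma_{SS}^{-1}\mu_S$ vanishes except at $t$. By the cofactor formula, its entry there is

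$$v_t=\rho^{\,t-1}/D_{t-1}\ge\rho^{\,\ell}.$$

Here $D_{t-1}\le1$ is the leading principal minor of order $t-1$, and $D_0=1$.

Now let $S\ne[m]$ be arbitrary, and choose a block with an omitted predictor. In its environment, the residual mean changes by $\sum_c v_{t_c}\gamma^*_{c,t_c}$. The sum runs over the chains $c$ of that block with an omitted position, and $t_c$ is the first such position.

There are at most $r(\ell+1)^z$ sums of this form. Each is Gaussian with standard deviation at least $\rho^\ell$. With probability at least $1-1/m$, therefore,

$$\min_{S\ne[m]}\Delta_S\ge\frac{\rho^{\,\ell}}{mr(\ell+1)^z}.$$

Also $\|\gamma^*\|\le m$ with probability at least $1-1/m$, and then $R$ can be taken polynomial in $m$ and $\kappa$. Lemmas 3 and 4 complete the proof. ∎

Propositions 3 and 5 together give the following.

**Corollary 1.** *Fix $\alpha$, $\kappa>1$ and $\varepsilon\in(0,1-\alpha)$. In the fixed-support model, let $n^*$ be the least sample size at which some design and some $\alpha$-valid estimator have $P_{\rm err}\le\varepsilon$. There are constants $c,C>0$ such that, for large $m$,*

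$$c\sqrt{\frac{m}{r\log m}}-C\log m\ \le\ \log n^*\ \le\ C\sqrt{\frac{m\log m}{r}}+C\log m.$$

Two gaps remain. Corollary 1 determines the exponent only up to a factor $\log m$. Theorem 1 does not give the leading constant when $r$ is of order $pm/\log m$ or larger, where polynomially many samples suffice. Interventions of full rank, such as rescaling every predictor, fall in that range.

## References

[1] J. Peters, P. Bühlmann, and N. Meinshausen, "Causal inference by using invariant prediction: identification and confidence intervals," *J. R. Stat. Soc. B*, vol. 78, 2016.

[2] A. Goddard, Y. Xiang, and I. Soloveychik, "Lower bounds on the error probability for invariant causal prediction," arXiv:2206.14362.

[3] A. Goddard, Y. Xiang, and I. Soloveychik, "Error probability bounds for invariant causal prediction via multiple access channels," arXiv:2308.10119.

[4] Y. Jin, Y.-H. Kim, and B. D. Rao, "Limits on support recovery of sparse signals via multiple-access communication techniques," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

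[5] E. Rosenfeld, P. Ravikumar, and A. Risteski, "The risks of invariant risk minimization," arXiv:2010.05761.

[6] Y. Gu, C. Fang, Y. Xu, Z. Guo, and J. Fan, "Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization," arXiv:2501.17354.

[7] J. Li and J. J. Goeman, "On the error control of invariant causal prediction," arXiv:2401.03834.

[8] C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu, "Geometry of the faithfulness assumption in causal inference," *Ann. Statist.*, vol. 41, 2013.

[9] P. Erdős, "Problems and results in additive number theory," *Colloque sur la Théorie des Nombres*, Brussels, 1955.

[10] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[11] L. Kozma and S. Moran, "Shattering, graph orientations, and connectivity," *Electron. J. Combin.*, vol. 20, 2013.

[12] K. Frankston, J. Kahn, B. Narayanan, and J. Park, "Thresholds versus fractional expectation-thresholds," *Ann. of Math.*, vol. 194, 2021.

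[13] T. Bell, "The Park–Pham theorem with optimal convergence rate," arXiv:2210.03691.

[14] C. McDiarmid, "General percolation and random graphs," *Adv. Appl. Probab.*, vol. 13, 1981.

## Appendix

### A. Proof of Proposition 3

We use the spread lemma [12] in the following form.

> Let $\mathbf H$ be a random nonempty subset of a finite ground set, with $|\mathbf H|\le m$. Suppose $\mathsf P\{F\subseteq\mathbf H\}\le q^{|F|}$ for all $F$. Keep each ground element independently with probability $48q\log(m/\delta)\le1$. Then, with probability at least $1-\delta$, the kept elements contain a possible value of $\mathbf H$.

This follows from Bell's version of the Park–Pham theorem [13, Theorem 3]. Indeed, suppose every possible value of $\mathbf H$ contains a member of a family $\mathcal G$. A union bound gives $\sum_{F\in\mathcal G}q^{|F|}\ge1$, so the family of possible values is not $q$-small in the sense of [13].

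Take $\mathcal B$ and $J$ from Lemma 1. Since $\Sigma$ has unit diagonal, (8) lets us choose the basis so that $M_{\mathcal B}=I$ and $|M_{ij}|\le1$. Put $\epsilon=\delta/(2m\sqrt n)$, so that $e^\Lambda=1+\kappa m^3/\epsilon^2$. We will show that, with probability at least $1-\delta$, some nonempty $T\subseteq J$ satisfies

$$\|V_T^\top\gamma_T^*\|\le3\epsilon\sqrt m.\tag{11}$$

Given (11), let $d$ equal $V_T^\top\gamma^*_T$ on $\mathcal B$ and zero elsewhere. Then $d^\top\Sigma_{SS}d\le9\epsilon^2m^2$. Proposition 1 gives $\mathsf P\{\hat S=[m]\mid\gamma^*\}\le\alpha+\delta$, which proves the claim.

*Step 1: removing influential indices.* For $T\subseteq J$ and $S=T^c$, define

$$H_T=V_T(\epsilon^2I+V_T^\top V_T)^{-1}V_T^\top,\qquad G_T=V_T^\top(\Sigma^{-1})_{TT}V_T.$$

Block inversion gives $G_T=M^\top\Sigma^{-1}M-M_S^\top\Sigma_{SS}^{-1}M_S$. Since $I/m\preceq\Sigma^{-1}\preceq\kappa I$ and $\|M\|\le m$,

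$$V_T^\top V_T/m\preceq G_T\preceq\kappa V_T^\top V_T,\qquad G_T\preceq\kappa m^2I.$$

Hence $\|V_T\|^2\le\kappa m^3$, and the eigenvalues of $H_T$ lie in $[0,1-e^{-\Lambda}]$. Also, the potential

$$\Psi(T)=\ln\det\big(I+G_T/(\kappa\epsilon^2)\big)$$

lies in $[0,r\Lambda]$.

Let $v_i^\top$ be row $i$ of $V_T$. Block inversion on $S\cup\{i\}$ gives

$$G_T-G_{T\setminus\{i\}}=\frac{v_iv_i^\top}{\operatorname{Var}(Z_i\mid Z_S)}\succeq v_iv_i^\top.$$

By the matrix determinant lemma,

$$\Psi(T)-\Psi(T\setminus\{i\})\ge v_i^\top(\kappa\epsilon^2I+G_T)^{-1}v_i\ge(H_T)_{ii}/\kappa.$$

Starting from any set, repeatedly remove the smallest index with $(H_T)_{ii}>1/\Lambda$, recomputing $H_T$ each time. At most $D=\kappa r\Lambda^2$ indices are removed. The final set has $(H_T)_{ii}\le1/\Lambda$ for all its indices.

*Step 2: a planted solution.* Include each index of $J$ independently with probability $\pi=1/(528\log(m/\delta))$. Apply Step 1 to this set and call the result $T$. The hypothesis gives $\pi|J|\ge\frac32D\ge D+1$. A binomial variable is at least the integer part of its mean with probability at least $\frac12$. So $\mathsf P\{T\ne\emptyset\}\ge\frac12$.

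Given $T$, draw $g\sim\mathcal N(0,I-H_T)$. Since $(I-H_T)^{-1}=I+V_TV_T^\top/\epsilon^2$, Markov's inequality shows that

$$\|g\|^2+\|V_T^\top g\|^2/\epsilon^2\le2m\tag{12}$$

with conditional probability at least $\frac12$.

For $F\subseteq T$, the density of $g_F$ relative to the standard Gaussian is at most $\det(I-(H_T)_{FF})^{-1/2}$. By convexity, $-\ln(1-x)\le2\Lambda x$ on $[0,1-e^{-\Lambda}]$. This density is therefore at most

$$\exp\big(\Lambda\operatorname{tr}(H_T)_{FF}\big)\le e^{|F|}.$$

Now condition on $T\ne\emptyset$ and (12), an event of probability at least $\frac14$. For every nonempty $F\subseteq J$ and every measurable $E\subseteq\mathbb R^F$, the conditioned pair satisfies

$$\mathsf P\{F\subseteq T,\ g_F\in E\}\le4(e\pi)^{|F|}\,\mathsf P\{\gamma^*_F\in E\}\le(11\pi)^{|F|}\,\mathsf P\{\gamma^*_F\in E\}.\tag{13}$$

*Step 3: from planted to typical coefficients.* Divide $\mathbb R$ into $Q$ intervals of equal standard Gaussian mass. Take $Q$ so large that every interval meeting $[-\sqrt{2m},\sqrt{2m}]$ has length at most $\epsilon/\sqrt{\kappa m^3}$. Let $\mathbf H\subseteq J\times[Q]$ record, for each $i\in T$, the interval containing $g_i$.

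By (13), the spread lemma applies with $q=11\pi/Q$. So if each pair in $J\times[Q]$ is kept independently with probability $1/Q$, the kept pairs contain a possible value of $\mathbf H$ with probability at least $1-\delta$.

Following the comparison method of [14], we replace the kept pairs of each index, one index at a time, by a single uniformly chosen pair. Each value of $\mathbf H$ uses at most one pair per index. Given the other indices, therefore, either success is already assured or it requires one of some $a$ pairs at the current index. As $a/Q\ge1-(1-1/Q)^a$, the replacement cannot lower the probability of success.

Thus, with probability at least $1-\delta$, there is a pair $(T,g)$ with $T\neq\emptyset$ that satisfies (12) and for which $\gamma_i^*$ and $g_i$ share an interval for all $i\in T$. For this pair,

$$\|V_T^\top\gamma_T^*\|\le\|V_T^\top g\|+\|V_T\|\,\|\gamma_T^*-g\|\le\epsilon\sqrt{2m}+\epsilon\sqrt m.$$

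This proves (11). ∎

### B. Proof of Lemma 4

Write $x\lesssim y$ if $x\le R^Cy$ for an absolute constant $C$. Let $\hat\theta^e$ be the sample means and $\bar\theta$ their average. Let $\hat\Gamma$ be the within-environment scatter matrix divided by $n$, and put

$$\hat W=\frac1{|\mathcal E|}\sum_e(\hat\theta^e-\bar\theta)(\hat\theta^e-\bar\theta)^\top.$$

By Chebyshev's inequality, with probability at least $1-1/m$,

$$\|\hat\Gamma-\Gamma\|+\max_e\|\hat\theta^e-\theta^e\|\lesssim n^{-1/2}.$$

The rest of the argument is deterministic on this event and holds for all $S$ at once. For large $K_0$ we have $\hat\Gamma\succeq I/(2R)$.

Let $\hat a$ minimize $a^\top\hat\Gamma a$ over $\mathcal A_S$, and let $\tilde a$ minimize $a^\top(\hat\Gamma+\hat W)a$ over the same set. The minimum values are $\mathrm{RSS}_1/n$ and $\mathrm{RSS}_0/n\lesssim1$. The normal equations give $\|a_S\|\lesssim1$ and $\|\hat a-a_S\|\lesssim n^{-1/2}$. Taking $S=[m]$ proves the second claim.

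If $S$ is accepted, then

$$(\tilde a-\hat a)^\top\hat\Gamma(\tilde a-\hat a)+\tilde a^\top\hat W\tilde a=\frac{\mathrm{RSS}_0-\mathrm{RSS}_1}{n}\lesssim\frac1n.$$

Hence $\|\tilde a-a_S\|\lesssim n^{-1/2}$ and $|\tilde a^\top(\hat\theta^e-\hat\theta^{e'})|\lesssim n^{-1/2}$ for all $e,e'$. The triangle inequality gives $\Delta_S\lesssim n^{-1/2}$, which proves the first claim for large $K_0$. ∎
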